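# The Bayes factor of a finite mixture against a Dirichlet process mixture is a Hannan–Quinn criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture with $k$ components can be tested against a Dirichlet process mixture through the ratio of their marginal likelihoods. We ask how small a departure from the finite mixture this test detects. The answer depends on the treatment of the concentration parameter $M$. Under a $\Gamma(a,b)$ prior on $M$, and for smooth identifiable kernels, we show that the log Bayes factor equals a penalised likelihood criterion up to $O(\log\log\log n)$. The penalty is $\log\log n$ per additional component, in every dimension. The test is almost surely consistent, and it detects one additional component when the Kullback–Leibler separation exceeds $(a+k)\log\log n/n$. With $M$ fixed the threshold is $M\log n/(2n)$. Both constants are sharp, and no almost surely consistent test improves on the order $\log\log n/n$. We also prove almost sure consistency and the threshold $a+k$ for location-scale normal mixtures with the conjugate base measure.

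## 1 Introduction

A finite mixture explains a sample by a small number of homogeneous groups. A Dirichlet process mixture (DPM) places no bound on this number, and is therefore a natural alternative against which to check the finite model. Given $\boldsymbol y=(y_1,\dots,y_n)$, the comparison rests on the Bayes factor
$$BF_n=\frac{m_k(\boldsymbol y)}{m_{DP}(\boldsymbol y)},$$
where $m_k$ and $m_{DP}$ are the marginal likelihoods of the $k$-component mixture and of the DPM.

Hairault, Robert and Rousseau (2022) develop Monte Carlo estimators of both quantities. For strongly identifiable kernels, they also show that $BF_n\to\infty$ in probability under the null. Their theorem keeps the concentration parameter $M$ fixed. Their algorithms give it a Gamma prior, as in Escobar and West (1995), because of its influence on the evidence. This leads to the question studied here: *how small a departure from the null does the test detect, and does the prior on $M$ change the answer?*

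Earlier work on Bayes factors against nonparametric alternatives is mainly concerned with consistency (Dass and Lee, 2004; McVinish, Rousseau and Mengersen, 2009; Tokdar and Martin, 2021). Between finite mixtures, an additional component costs a multiple of $\log n$ in log evidence (see Drton and Plummer, 2017). Within the DPM, Ascolani, Lijoi, Rebaudo and Zanella (2023) study the effect of a prior on $M$ on the number of clusters, and Ascolani (2026) studies the concentration of the mixing measure. To our knowledge, the local power of the Bayes factor has not been determined.

The scale $\log\log n$ comes from a different literature. It is the order of the smallest penalty giving almost surely consistent order selection, for autoregressions (Hannan and Quinn, 1979) and for location mixtures (Gassiat and van Handel, 2013). It also governs tests of power one (Farrell, 1964). Bayes factors reach this scale under priors built for the purpose, such as the mixing densities of Robbins and Siegmund (1970) or the switch distribution for nested exponential families (van der Pas and Grünwald, 2018).

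We show that the ordinary Gamma prior on $M$ has the same effect. The reason can be seen on the first step of the stick-breaking construction. If $M\sim\Gamma(a,b)$, the mass $U$ left after that step satisfies
$$\Pr(U\le u)=\mathbb E\,u^M=\{1+b^{-1}\log(1/u)\}^{-a}.$$
This is a law of the Robbins–Siegmund type, whereas a fixed $M$ gives a power of $u$.

In Section 2 we prove that $\log BF_n$ is a Hannan–Quinn criterion, and deduce almost sure consistency. In Section 3 we obtain the sharp detection boundary in every direction. For one additional component, we give the limiting power function under a general prior on $M$. We then treat the normal-inverse gamma model used in the simulations of Hairault et al. (2022), for which they leave the asymptotics open. Proofs are in the appendices.

## 2 Asymptotic behaviour of the Bayes factor

Write $f_P=\int f_\theta\,dP(\theta)$, with $\theta\in\Theta\subset\mathbb R^d$, and let $\mathfrak M_K$ be the set of $P$ with at most $K$ atoms. Under the null prior $\Pi_k$, the $k$ weights are Dirichlet and the atoms are i.i.d. from $G_0$. Under the alternative prior $\Pi$, $M\sim\pi$ and $P\mid M\sim DP(M,G_0)$. A fixed $M$ corresponds to a point mass $\pi$.

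Let $P_0=\sum_{l=1}^k\varpi_l^0\delta_{\theta_l^0}$ have positive weights and distinct atoms, and suppose that $f_0=f_{P_0}>0$. Put
$$D=k-1+kd,\qquad h_\theta=f_\theta/f_0-1,\qquad h_P=f_P/f_0-1 .$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f_0)$. The positive constants $c,C$ may change from line to line.

### 2.1 Expansion of $\log BF_n$

**Assumption A1** [Prior]. $\Theta$ is compact and convex, and the $\theta_l^0$ are interior points. The density of $G_0$ lies between two positive constants. The prior $\pi$ on $(0,\infty)$ satisfies $\pi((0,t])=O(t^{a_0})$ for some $a_0>0$.

**Assumption A2** [Regularity]. The map $\theta\mapsto f_\theta(y)$ is of class $C^{d+3}$, and $H(y)=1+\|h_\cdot(y)\|_{C^{d+3}(\Theta)}$ belongs to $L^5(f_0)$.

**Assumption A3** [Identifiability]. If a continuous linear form on $C^3(\Theta)$ vanishes at $\theta\mapsto f_\theta(y)$ for almost every $y$, then it is zero.

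**Remark.** For a location family, such a form is a compactly supported distribution whose Fourier transform is entire and vanishes near the origin. Hence A3 holds. For the Poisson kernel, A3 follows from the density of polynomials. Thus A2 and A3 cover normal and Student location mixtures in any dimension, and Poisson mixtures with $\Theta\subset(0,\infty)$.

A *path with direction $g$* is a family of densities $f_t=f_0(1+tg_t)$, for small $t>0$, with $|g_t|\le CH$ and $\|g_t-g\|\le Ct$. For example, $(1-t)f_0+tf_Q$ has direction $h_Q$. Every bounded centred $g$ is also a direction.

Define the log-likelihood and the likelihood ratio statistics
$$\ell_n(P)=\sum_{i=1}^n\log\frac{f_P(y_i)}{f_0(y_i)},\qquad \Lambda_j=\sup_{\mathfrak M_{k+j}}\ell_n-\sup_{\mathfrak M_k}\ell_n,\qquad \Lambda_\infty=\sup_j\Lambda_j .$$

**Theorem 2.1.** *Assume A1–A3 and $M\sim\Gamma(a,b)$. Then*
$$\log BF_n=\min_{j\ge0}\big\{(a+k-1+j)\log\log n-\Lambda_j\big\}+O(\log\log\log n).\tag{1}$$
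*This holds almost surely under $f_0$. It holds in probability under $f_{t_n}$, for every path and every $t_n=O(\sqrt{\log\log n/n})$.*

**Theorem 2.2.** *Under A1–A3, $BF_n\to\infty$ almost surely under $f_0$. Moreover, almost surely,*
$$\frac{\log BF_n}{\log\log n}\to a+k-1\ \text{ if }M\sim\Gamma(a,b),\qquad \log BF_n=\frac M2\log n+O(\log\log n)\ \text{ if $M$ is fixed}.$$

**Remark.** The penalty in (1) involves neither $d$, $b$, $G_0$ nor the Dirichlet parameters. The price of one component, $\log\log n$, is exactly the bound that the law of the iterated logarithm places on $\Lambda_\infty$ under the null.

### 2.2 Technical lemmas

Assumptions A1–A3 are in force in this subsection. Let $V_1,\dots,V_k$ be the Voronoi cells of the $\theta_l^0$, and put $\rho(\theta)=|\theta-\theta_l^0|$ on $V_l$. On $V_l\setminus\{\theta_l^0\}$ define
$$\mathcal R\varphi(\theta)=\rho(\theta)^{-2}\{\varphi(\theta)-\varphi(\theta_l^0)-(\theta-\theta_l^0)\cdot\nabla\varphi(\theta_l^0)\}.$$
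Let $x=(p_l,\mu_l)_{l\le k}\in(\mathbb R\times\mathbb R^d)^k$ satisfy $\sum p_l=0$, so that $x$ ranges over a space of dimension $D$. Let $\xi$ be a finite positive measure on $\{\rho>0\}$. They define a linear form $T=T(x,\xi)$ on $C^3(\Theta)$ by
$$T\varphi=\sum_l\{p_l\varphi(\theta_l^0)+\mu_l\cdot\nabla\varphi(\theta_l^0)\}+\int\mathcal R\varphi\,d\xi .$$
Put $N(T)=|x|+\xi(\Theta)$ and $h_T(y)=T(h_\cdot(y))$. Distances between forms are measured in the dual norm $\|\cdot\|_*$.

Every $P-P_0$ is such a form, with coordinates
$$p_l=P(V_l)-\varpi_l^0,\qquad \mu_l=\int_{V_l}(\theta-\theta_l^0)\,dP,\qquad \xi_P=\rho^2P .$$
We write $x_P$ and $N(P)$ accordingly. The first lemma is an inverse bound of the kind used by Gassiat and van Handel (2014) and Hairault et al. (2022).

**Lemma 2.3.** *For all $T=T(x,\xi)$, the quantities $N(T)$, $\|T\|_*$ and $\|h_T\|$ are within constant factors of each other.*

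Let $\tau_j(\xi)$ be the mass of $\xi$ outside its $j$ heaviest atoms. Let $\mathcal T_j$ be the set of $T(x,\xi)$ with $\xi$ supported on at most $j$ points. Let $\mathcal T_j(r,\eta)$ be the subset for which $N(T)\le r$ and these points lie in $\{\rho\ge\eta\}$. In the next two lemmas $r^{1/5}\le\eta\le\eta_0$, where $\eta_0$ is a small constant.

**Lemma 2.4.** *The following hold with $C$ independent of $j$.*

*(a) If $\tau_j(\xi_P)\le\eta r$, then $P$ is within $C\eta r$ of $\mathfrak M_{k+j}$.*

*(b) Every $T\in\mathcal T_j\cup(\mathfrak M_{k+j}-P_0)$ with $N(T)\le r$ is within $C\eta r$ of $\mathcal T_j(r,\eta)$.*

*(c) Every $T\in\mathcal T_j(r,\eta)$ is within $C\eta r$ of $\mathfrak M_{k+j}-P_0$.*

The prior on $M$ enters through
$$\psi_j(r)=\int M^{k-1+j}r^M\,\pi(dM),\qquad \mathrm{pen}_n(j)=-\log\psi_j(n^{-1/2}).$$
Up to bounded terms, $\mathrm{pen}_n(j)$ equals $(a+k-1+j)\log\log n$ under the Gamma prior and $\frac M2\log n$ for fixed $M$. The next lemma is the main step. It says that each additional atom visible at scale $r$ costs one factor $M$.

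**Lemma 2.5.** *Fix $j\ge0$. For $r$ small,*
$$\Pi\big(N(P)\le r,\ \tau_{j-1}(\xi_P)>\eta r\big)\le C\,r^D\psi_j(r)\log^j(2/\eta),\tag{2}$$
*where the second condition is void if $j=0$. For every $T\in\mathcal T_j(r,\eta)$,*
$$\Pi\big(\|P-P_0-T\|_*\le C\eta r\big)\ge c\,\eta^C r^D\psi_j(r).\tag{3}$$

Let $\lambda=\lambda_n\to\infty$ with $\lambda\le(\log n)^2$, and put $\delta=\sqrt{\lambda/n}$. Regard $X_i=h_\cdot(y_i)$ as an element of the Sobolev space $\mathbb H=W^{d+3,2}(\Theta)$, which embeds compactly in $C^3(\Theta)$. Let $\mathcal E_n$ be the event on which
$$\Big\|\frac1n\sum X_i\Big\|_{\mathbb H}\le B\delta,\qquad \Big\|\frac1n\sum X_i^{\otimes2}-\mathbb E_0X_1^{\otimes2}\Big\|_{\mathbb H\otimes\mathbb H}\le n^{-1/4},\qquad \frac1n\sum H(y_i)^3\le B .$$

Let $\mathcal S$ be the span of the $h_{\theta_l^0}$ and of the coordinates of the $\nabla h_{\theta_l^0}$. This is the score space of the null model. Write $\bar g$ for the projection of $g$ on $\mathcal S^\perp$, and define
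$$\mathcal C_j=\Big\{\sum_{i\le j}e_i\bar h_{\theta_i}:e_i\ge0,\ \theta_i\in\Theta\Big\},\qquad \mathcal C_\infty=\bigcup_j\mathcal C_j,\qquad Z_j=\sup_{u\in\mathcal C_j,\ \|u\|\le1}\frac1{\sqrt n}\sum_{i=1}^nu(y_i).$$

**Lemma 2.6.** *(a) For $B$ large, $\mathcal E_n$ holds eventually almost surely under $f_0$ if $\lambda\ge\log\log n$. It holds with probability tending to one under $f_{t_n}$ if $t_n=O(\delta)$.*

*(b) On $\mathcal E_n$, uniformly over $\|P-P_0\|_*=O(\delta)$,*
$$\ell_n(P)=q_n(P-P_0)+o(1),\qquad q_n(T)=\sum_ih_T(y_i)-\frac n2\|h_T\|^2 .\tag{4}$$

*(c) On $\mathcal E_n$, for some constant $R$ and all large $n$, $\ell_n(P)\le-cnN(P)^2$ whenever $N(P)\ge R\delta$. Moreover $\Lambda_j=Z_j^2/2+O(1)$ and $Z_j^2=O(\lambda)$, uniformly in $j\le\infty$.*

**Proposition 2.7.** *Fix $J\ge0$ and let $\Psi_J=\min_{j\le J}\{\mathrm{pen}_n(j)-\Lambda_j\}$. On $\mathcal E_n$, for $n$ large,*
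$$\min\{\Psi_J,\ \mathrm{pen}_n(J+1)-\Lambda_\infty\}-C\log\lambda\ \le\ \log BF_n\ \le\ \Psi_J+C\log\lambda .$$

## 3 Detection boundary of the goodness of fit test

### 3.1 Local power

For a direction $g$, put $\gamma_j(g)=\sup\{\langle g,u\rangle:u\in\mathcal C_j,\ \|u\|\le1\}$. This measures the part of the departure that $j$ additional components can explain.

**Theorem 3.1.** *Assume A1–A3, and let the data be i.i.d. from $f_{t_n}$, on a path with direction $g$. Let $\beta>0$.*

*(a) If $M\sim\Gamma(a,b)$ and $nt_n^2=2\beta\log\log n$, then in probability*
$$\frac{\log BF_n}{\log\log n}\to\min_{j\ge0}\{a+k-1+j-\beta\gamma_j(g)^2\}.$$
*Hence $BF_n\to\infty$ if $\beta<\beta^*$ and $BF_n\to0$ if $\beta>\beta^*$, where*
$$\beta^*=\min_{j\ge1}\frac{a+k-1+j}{\gamma_j(g)^2}.$$

*(b) If $M$ is fixed and $nt_n^2=2\beta\log n$, then $\log BF_n/\log n\to M/2-\beta\gamma_\infty(g)^2$ in probability.*

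*(c) One has $\gamma_\infty(g)\le C\gamma_1(g)$, with $C$ independent of $g$.*

**Remark.** To first order, $t^2\|\bar g\|^2/2$ is the Kullback–Leibler distance from $f_t$ to the null model. For a contamination $g=h_Q$, the function $\bar g$ lies in the closure of $\mathcal C_\infty$, so $\gamma_\infty(g)=\|\bar g\|$. By (c), every such alternative is detected at distance $C\log\log n/n$, with one constant for all $Q$. When $Q$ is a single atom, $\gamma_j(g)=\|\bar g\|$ for all $j\ge1$, and the critical distance is $(a+k)\log\log n/n$.

In this last case we can describe the transition itself, for any prior on $M$ allowed by A1.

**Theorem 3.2.** *Assume A1–A3 and $\bar g\in\mathcal C_1\setminus\{0\}$. If $\sqrt n\,t_n\|\bar g\|-\sqrt{2\,\mathrm{pen}_n(1)}\to z\in\mathbb R$, then*
$$\mathbb P_{f_{t_n}}(BF_n<1)\to\Phi(z),$$
*where $\Phi$ is the standard normal distribution function.*

### 3.2 Lower bound for almost surely consistent tests

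The following is a version of the classical bound of Farrell (1964). We prove it in the form needed here.

**Proposition 3.3.** *Let $A_n\in\sigma(y_1,\dots,y_n)$ be rejection regions, only finitely many of which occur, almost surely under $f_0$. If $nt_n^2=2\beta\log\log n$ and $\beta\|g\|^2<1$, then $\liminf_n\mathbb P_{f_{t_n}}(A_n)=0$ on every path with direction $g$.*

**Remark.** Add an atom of weight $t$ at a new point $\theta^*$, and move the weights and atoms of $P_0$ linearly in $t$. This gives a path in $\mathfrak M_{k+1}$ with direction $g=\bar h_{\theta^*}$. Under the Gamma prior, Theorem 2.2 shows that the test rejecting when $BF_n<(\log n)^{a+k-1-\epsilon}$ is almost surely consistent. By Theorem 3.1, it detects this path as soon as $\beta\|g\|^2>1+\epsilon$. The Bayes factor therefore comes arbitrarily close to the optimal constant. With the usual threshold $1$ it loses the factor $a+k$, and with $M$ fixed it loses a factor of order $\log n/\log\log n$.

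### 3.3 Location-scale normal mixtures

For normal kernels with unknown mean and variance, the heat equation contradicts A3. The conjugate base measure also violates A1 and A2. A separate argument gives the same constants.

**Theorem 3.4.** *Let $f_\theta$ be the univariate $\mathcal N(\mu,v)$ density, let $G_0$ be a normal-inverse gamma distribution, and let $P_0$ be any mixing distribution with $k$ atoms. Suppose that $M\sim\Gamma(a,b)$.*

*(a) Under $f_0$, $\log BF_n/\log\log n\to a+k-1$ almost surely.*

*(b) Let $\theta^*$ differ from the atoms of $P_0$, with variance at most the largest variance in $P_0$. Put $g=h_{\theta^*}$ and $nt_n^2=2\beta\log\log n$. Then $\bar g\neq0$, and under $(1-t_n)f_0+t_nf_{\theta^*}$,*
$$\frac{\log BF_n}{\log\log n}\to\min\{a+k-1,\ a+k-\beta\|\bar g\|^2\}\quad\text{in probability}.$$

*If $M$ is fixed instead, both limits are $+\infty$.*

## 4 Conclusion and perspectives

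A Gamma prior on $M$ changes the order of magnitude of the test. With $M$ fixed, the evidence for a true finite mixture grows like a power of $n$, and the detection boundary has the same order as that of BIC. With the Gamma prior, the evidence grows like a power of $\log n$, and the boundary has the smallest order compatible with almost sure consistency. These statements are asymptotic, and do not rank the two tests at a given sample size.

Two extensions remain open. For location-scale mixtures we have not proved the full expansion (1), nor treated contaminating components of large variance. It would also be useful to have power bounds that are uniform as $P_0$ approaches $\mathfrak M_{k-1}$.

## A Proofs of Lemmas 2.3 and 2.4

If $\theta=\theta_l^0+\rho v\in V_l$ with $|v|=1$, then
$$\mathcal R\varphi(\theta)=\int_0^1(1-s)\,D^2\varphi(\theta_l^0+s\rho v)[v,v]\,ds .\tag{5}$$
For $\|\varphi\|_{C^3}\le1$, this function is uniformly bounded, and uniformly Lipschitz in $(\rho,v)$ on each cell.

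*Proof of Lemma 2.3.* By (5) and A2, $\|h_T\|\le C\|T\|_*\le C'N(T)$.

For the converse, let $\varphi_0=\prod_l|\theta-\theta_l^0|^2$, so that $T\varphi_0\ge c\,\xi(\Theta)$. Choose smooth $\varphi_1,\dots,\varphi_{k(d+1)}$ whose values and gradients at the $\theta_l^0$ form the canonical basis of $\mathbb R^{k(d+1)}$. Then $N(T)\le C\sum_{i\ge0}|T\varphi_i|$.

By A3 and the Hahn–Banach theorem, the functions $\varphi^u(\theta)=\int uf_\theta$, with $u$ bounded, are dense in $C^3(\Theta)$. Since $T1=0$, we have $T\varphi^u=\langle u,h_T\rangle$. Approximating each $\varphi_i$ within $\epsilon$ gives $N(T)\le C_\epsilon\|h_T\|+C\epsilon N(T)$. Take $\epsilon$ small. ∎

We shall use the following construction several times. If $P=\sum_lw_l\delta_{\theta_l}+\nu$ with $\theta_l\in V_l$, the equation $x_P=x$ reads
$$w_l=\varpi_l^0+p_l-\nu(V_l),\qquad w_l(\theta_l-\theta_l^0)=\mu_l-\int_{V_l}(\theta-\theta_l^0)\,d\nu .\tag{6}$$
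Suppose that $|x|+\nu(\rho^2)=O(r)$ and $\nu(\Theta)\le\sqrt r$. By the Cauchy–Schwarz inequality, the unique solution of (6) has $w_l=\varpi_l^0+O(\sqrt r)$ and $|\theta_l-\theta_l^0|=O(r^{3/4})$. For small $r$ it therefore defines a probability measure $P$, and
$$(\xi_P-\rho^2\nu)(\Theta)=O(r^{3/2}),\qquad \|P-P_0-T(x,\rho^2\nu)\|_*=O(r^{3/2}).\tag{7}$$

*Proof of Lemma 2.4.* (a) Keep the $j$ atoms of $P$ that are heaviest for $\xi_P$. In each cell, move the rest of the mass to its barycentre. Taylor's formula at the barycentres bounds the change by $C\tau_j(\xi_P)$.

(b) For $T\in\mathcal T_j$, move each atom of $\xi$ with $\rho<\eta$ radially to $\rho=\eta$, and use (5).

Now let $T=P-P_0$ with $P\in\mathfrak M_{k+j}$. Keep $x_P$ and the restriction of $\xi_P$ to $\{\rho\ge\eta\}$. Let $n_l$ be the number of atoms of $P$ at distance less than $\eta$ from $\theta_l^0$. Their mass is at least $\varpi_l^0-r-r/\eta^2\ge\varpi_l^0/2$, so $n_l\ge1$. By (5), their contribution to $\int\mathcal R\varphi\,d\xi_P$ is
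$$\tfrac12\mathrm{tr}\{D^2\varphi(\theta_l^0)\Sigma_l\}+O(\eta r),$$
where $\Sigma_l$ is their second moment matrix about $\theta_l^0$.

Their first moment about $\theta_l^0$ has norm at most $r+r/\eta$. Centring at their barycentre thus changes $\Sigma_l$ by $O(r^2/\eta^2)=O(\eta r)$, and does not increase its trace. The centred matrix has the form $\sum_{i<n_l}e_iv_iv_i^\top$, with $e_i\ge0$ and $|v_i|=1$. Replace this part of $\xi_P$ by $\sum_{i<n_l}e_i\delta_{\theta_l^0+\eta v_i}$. One atom is saved in each cell, so at most $j$ remain.

(c) Apply (7) to $\nu=\rho^{-2}\xi$, whose mass is at most $r/\eta^2\le\sqrt r$. ∎

## B Proof of Lemma 2.5

### B.1 Preliminaries

Let $\mathcal L_M$ be the image of $Mu^{M-1}du\otimes DP(M,G_0)(dQ)$, $u>0$, under $(u,Q)\mapsto uQ$. Sum a nonnegative function $F$ over all ordered $K$-tuples of distinct atoms $(w_l,\theta_l)$ of $P\sim DP(M,G_0)$, and let $\nu$ denote the rest of $P$. Then
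$$\mathbb E\sum F=M^{K-1}\int_{\nu(\Theta)<1}\mathcal L_M(d\nu)\int_{\sum w_l=1-\nu(\Theta)}\frac{dw_1\cdots dw_{K-1}}{w_1\cdots w_K}\int F\,dG_0^{\otimes K}.\tag{8}$$
This is the formula of Watterson (1976). It follows on dividing the stick-breaking density of the first $K$ weights by the probability that size-biased sampling selects the given tuple.

The measure $e^{-\nu(\Theta)}\mathcal L_M(d\nu)/\Gamma(M+1)$ is the law of the gamma process. Hence, for $\log\varphi\in L^1(G_0)$,
$$\int e^{-\nu(\varphi)}\mathcal L_M(d\nu)=\Gamma(M+1)\exp\Big(-M\int\log\varphi\,dG_0\Big).$$
This gives the invariance property of Tsilevich, Vershik and Yor (2001):
$$\nu\mapsto\rho^2\nu\ \text{ maps }\mathcal L_M\text{ to }\kappa^M\mathcal L_M,\qquad \kappa=\exp\Big(-\int\log\rho^2\,dG_0\Big).\tag{9}$$
Evaluating (9) on the measures of mass at most one yields $\mathbb E\,Q(\rho^2)^{-M}=\kappa^M$. Also, the weights $w_i$ of $Q$ satisfy
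$$\mathbb E\sum w_i^{1/4}=M\int_0^1w^{-3/4}(1-w)^{M-1}dw\le C(1+M),$$
and $\int\rho^{-1/2}dG_0<\infty$. Markov's inequality therefore gives
$$\Pr\{Q(\rho^2)\le s\}\le(\kappa s)^M,\qquad \Pr\{Q(\rho^{-2})>s\}\le C(1+M)s^{-1/4}.\tag{10}$$

Let $M_0$ be the left endpoint of the support of $\pi$. Then $\psi_j(r)=r^{M_0+o(1)}$ as $r\to0$, and the values $M>M_0+1$ contribute $O(r^{M_0+1})$. The derivative of $\log\psi_j$ with respect to $\log r$ is positive and nondecreasing, so
$$\psi_j(r)\le\psi_j(sr)\le s^C\psi_j(r),\qquad 1\le s\le1/(2r).\tag{11}$$

### B.2 Upper bound

Condition on $M$. Put $m=2D+2$, $\varpi_*=\min_l\varpi_l^0$ and $w_*=\varpi_*/(4m)$.

Suppose first that $N(P)\le r$ and that some cell $V_l$ has no atom of weight $w_*$ or more. The atoms within $C\sqrt r$ of $\theta_l^0$ have total mass at least $\varpi_*/2$. Given $P$, the first $m$ atoms in size-biased order all belong to this group with probability at least $(\varpi_*/4)^m$. In that case the remaining mass exceeds $1/2$, so the normalised remainder $Q$ has $Q(\rho^2)\le2r$. Under the prior, these $m$ locations and $Q$ are independent. By (10), this first case has probability at most
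$$Cr^{md/2}(2\kappa r)^M\le Cr^{D+1}(2\kappa r)^M .$$

Otherwise, apply (8) with $K=k$, $\theta_l\in V_l$ and $w_l\ge w_*$. For fixed $\nu$, the map $(w,\theta)\mapsto x_P$ is injective with Jacobian $\prod w_l^d$, by (6). The two inner integrals over $\{|x_P|\le r\}$ are thus at most $Cr^D$.

It remains to integrate over $\zeta=\rho^2\nu$, whose mass is at most $r$. By (9), this integral is $(\kappa r)^M$ times an expectation over $\zeta=rU_0Q$, where $U_0\sim\mathrm{Beta}(M,1)$ and $Q\sim DP(M,G_0)$ are independent. By (10), the event $\nu(\Theta)>\sqrt r$ has probability at most $C(1+M)r^{1/8}$.

Outside this event, (7) shows that $\tau_{j-1}(\xi_P)>\eta r$ implies $\tau_{j-1}(\zeta)>\eta r/2$. Stick-breaking gives $\tau_{j-1}(\zeta)\le rU_0U_1\cdots U_{j-1}$, with independent $\mathrm{Beta}(M,1)$ factors. Each factor must exceed $\eta/2$, which has probability
$$\{1-(\eta/2)^M\}^j\le M^j\log^j(2/\eta).$$
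Integrating over $M$ bounds the left side of (2) by
$$Cr^D\psi_j(\kappa r)\log^j(2/\eta)+r^{D+1/8+M_0+o(1)} .$$
The second term is $o(r^D\psi_j(r))$, and (11) gives (2).

### B.3 Lower bound

Write $T=T(x,\sum_{i\le j}e_i\delta_{\vartheta_i})$ with $\rho(\vartheta_i)\ge\eta$, allowing $e_i=0$. Under $\mathcal L_M$, break off $j$ sticks:
$$\zeta=\sum_{i\le j}e_i'\delta_{\vartheta_i'}+s_jQ',$$
where $s_i$ is the mass left after $i$ sticks. The vector $(e_1',\dots,e_j',s_j)$ has density $M^{j+1}s_j^{M-1}/(s_0\cdots s_{j-1})$. Independently, $\vartheta_i'\sim G_0$ and $Q'\sim DP(M,G_0)$.

Let $\mathcal Z$ be the set where each $\vartheta_i'$ lies in the cell of $\vartheta_i$ and
$$e_i\le e_i'\le e_i+\eta r,\qquad |\vartheta_i'-\vartheta_i|\le\eta^2,\qquad s_j\le\eta r,\qquad Q'(\rho^{-2})\le r^{-1/2}.$$
The closed cells are convex bodies, so each condition on a location has probability at least $c\eta^{2d}$. For $M\le M_0+1$ and $r$ small, (10) then gives
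$$\mathcal L_M(\mathcal Z)\ge c\,M^j\eta^{(2d+1)j}(\eta r)^M .$$

For $\zeta\in\mathcal Z$, the measure $\nu=\rho^{-2}\zeta$ has mass at most $Cr/\eta^2+\eta\sqrt r\le\sqrt r$. For each $x'$ with $|x'-x|\le\eta r$, define $P$ from $x'$ and $\nu$ by (6). By (5) and (7), $\|P-P_0-T\|_*\le C\eta r$.

Such a $P$ has exactly one atom of weight at least $w_*$ in each cell, so (8) counts it once. The density of $x'$ in (8) is bounded below. By (9), the probability in (3) is at least $c\,\eta^Cr^D\psi_j(\kappa\eta r)$, and (11) concludes. ∎

## C Proofs of Theorems 2.1 and 2.2

We use the compact law of the iterated logarithm in a separable Hilbert space (Ledoux and Talagrand, 1991, Chapter 8). For centred, square integrable, i.i.d. $X_i$, the distance from $(2n\log\log n)^{-1/2}\sum_{i\le n}X_i$ to the compact set $\{\mathbb E[gX_1]:\mathbb Eg^2\le1\}$ tends to zero almost surely. The reduction of $\Lambda_j$ to a supremum of scores follows a standard pattern (Liu and Shao, 2003; Gassiat and van Handel, 2013).

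### C.1 Proof of Lemma 2.6

(a) Under $f_0$, apply the law just stated to $X_i$ and to $X_i^{\otimes2}-\mathbb E_0X_1^{\otimes2}$, and the strong law to $H^3$. Under $f_{t_n}$, the three means move by $O(t_n)$ and $\mathbb EH^4$ stays bounded. Chebyshev's inequality and the weak law give the claim.

(b) We have $|h_P(y_i)|\le C\delta H(y_i)\le C\delta n^{1/3}\to0$. Expand the logarithm to second order. The error in (4) is $O(n^{3/4}\delta^2+n\delta^3)=o(1)$. We also record that
$$|q_n(T)-q_n(T')|\le Cn\delta\|T-T'\|_*\quad\text{when }\|T\|_*,\|T'\|_*=O(\delta).\tag{12}$$

(c) Write $N=N(P)$. The inequality $\log(1+s)\le s-s^2/2+s^3/3$ and Lemma 2.3 give
$$\ell_n(P)\le n(C\delta N-2cN^2+CN^3).$$
This is at most $-cnN^2$ for $R\delta\le N\le N_0$, if $R$ is large and $N_0$ small. Along a segment starting at $P_0$, $\ell_n$ is concave and $N$ is linear. Since $N$ is bounded, the estimate extends to $N>N_0$ with a smaller $c$. Likewise $q_n(T)\le0$ if $N(T)\ge R\delta$.

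Take $r=R\delta$ and $\eta=1/\lambda$, so that $n\delta\eta r=O(1)$. Lemma 2.4(b),(c), together with (4) and (12), gives
$$\sup_{\mathfrak M_{k+j}}\ell_n=\sup_{\mathcal T_j(r,\eta)}q_n+O(1)=\sup_{\mathcal T_j}q_n+O(1),\tag{13}$$
uniformly in $j$.

The set $\{h_T:T\in\mathcal T_j\}$ is the orthogonal sum $\mathcal S\oplus\mathcal C_j$. The last supremum in (13) thus splits into a term free of $j$ and $Z_j^2/2$. Finally, each $u\in\mathcal C_\infty$ equals $h_{T_u}$ for a form $T_u$ with $\|T_u\|_*\le C\|u\|$. Hence $Z_\infty\le C\sqrt\lambda$ on $\mathcal E_n$. ∎

### C.2 Proof of Proposition 2.7

Keep $r=R\delta$ and $\eta=1/\lambda$. Divide both marginal likelihoods by $\prod f_0(y_i)$, and put $\hat\ell=\sup_{\mathfrak M_k}\ell_n\ge0$. By (11),
$$r^D\psi_j(r)=n^{-D/2}e^{-\mathrm{pen}_n(j)}\lambda^{O(1)}.\tag{14}$$

*Lower bound on $m_{DP}$.* Choose $T\in\mathcal T_j(r,\eta)$ within $1$ of the middle supremum in (13). On the ball in (3) we have $\ell_n\ge\hat\ell+\Lambda_j-C$. Hence, for each $j\le J$,
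$$m_{DP}\ge\lambda^{-C}r^D\psi_j(r)e^{\hat\ell+\Lambda_j}.$$

*Upper bound on $m_{DP}$.* By (2) and (11), $\Pi(N\le sr)\le Cs^Cr^D\psi_0(r)$ for all $s\ge1$. Sum over dyadic shells and use Lemma 2.6(c). The set $\{N>r\}$ then contributes at most $Cr^D\psi_0(r)$.

On $\{N\le r\}$, let $j(P)$ be the least $j$ with $\tau_j(\xi_P)\le\eta r$. If $j(P)=j\le J$, then Lemma 2.4(a), (4) and (12) give $\ell_n(P)\le\hat\ell+\Lambda_j+C$. For every $P$ we have $\ell_n(P)\le\hat\ell+\Lambda_\infty$, since finitely supported measures are weakly dense. The prior probability of $\{N\le r,\ j(P)\ge j\}$ is bounded by (2). Thus
$$m_{DP}\le\lambda^Cr^De^{\hat\ell}\Big\{\sum_{j\le J}\psi_j(r)e^{\Lambda_j}+\psi_{J+1}(r)e^{\Lambda_\infty}\Big\}.$$

*The finite mixture.* If $P\in\mathfrak M_k$ and $N(P)\le s$ is small, each cell holds one atom, and all parameters are within $Cs$ of those of $P_0$. So $\Pi_k(N\le s)\le Cs^D$. A parameter ball of radius $\eta r$ around a near maximiser of $\ell_n$ has probability at least $c(\eta r)^D$. The two arguments above then give $m_k=n^{-D/2}e^{\hat\ell}\lambda^{O(1)}$. Taking ratios and using (14) proves the proposition. ∎

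### C.3 End of the proofs

Take $\lambda=\log\log n$. On $\mathcal E_n$ we have $\Lambda_\infty\le C_1\lambda$ for a constant $C_1$. Choose $J>C_1$. Under the Gamma prior, the term $\mathrm{pen}_n(J+1)-\Lambda_\infty$ and the terms $j>J$ of (1) then exceed the term $j=0$. Proposition 2.7 and Lemma 2.6(a) give Theorem 2.1.

The map $X\mapsto\sup\{|T_uX|:u\in\mathcal C_\infty,\ \|u\|\le1\}$ is a continuous seminorm on $\mathbb H$. It is at most one on the limit set of the law of the iterated logarithm, since $T_u\mathbb E_0[gX_1]=\langle g,u\rangle$. Therefore $\Lambda_\infty\le(1+o(1))\log\log n$ almost surely.

By A1, $\int M^me^{-sM}\pi(dM)\le Cs^{-m-a_0}$ for $s\geq1$, so $\mathrm{pen}_n(j)\ge(a_0+k-1+j)\log\log n-C$. Proposition 2.7 with $J=0$ now yields the three statements of Theorem 2.2. ∎

## D Proofs of Theorems 3.1 and 3.2 and of Proposition 3.3

Under $f_{t_n}$, the variable $W_n=n^{-1/2}\sum(X_i-\mathbb EX_i)$ is bounded in probability in $\mathbb H$. Since $\sqrt n\,t_n^2\to0$, we have, uniformly over $u\in\mathcal C_\infty$ with $\|u\|\le1$,
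$$n^{-1/2}\sum_iu(y_i)=\sqrt n\,t_n\langle g,u\rangle+T_uW_n+o(1).\tag{15}$$

*Proof of Theorem 3.1.* By (15), $Z_j=\sqrt n\,t_n\gamma_j(g)+O_P(1)$ uniformly in $j\le\infty$. Part (a) follows from Theorem 2.1 and Lemma 2.6(c). For (b), apply Proposition 2.7 with $\lambda=\log n$, and then let $J\to\infty$.

For (c), write $u\in\mathcal C_\infty$ as $\sum e_i\bar h_{\theta_i}$. Lemma 2.3 gives $\sum e_i\rho(\theta_i)^2\le C\|u\|$, and (5) gives $\|\bar h_\theta\|\le C\rho(\theta)^2$. Hence
$$\langle g,u\rangle\le\gamma_1(g)\sum e_i\|\bar h_{\theta_i}\|\le C\gamma_1(g)\|u\|.\qquad∎$$

*Proof of Theorem 3.2.* Take $\lambda=\mathrm{pen}_n(1)$, which tends to infinity and is $O(\log n)$. For $s\le1$ we have $\psi_0\le\pi((0,s])+\psi_1/s$. The choice $s=\psi_1^{1/2}$ shows that $\mathrm{pen}_n(0)\ge c\lambda-C$.

Let $e=\bar g/\|\bar g\|$. By (15), any $u$ that does at least as well as $e$ in the definition of $Z_\infty$ satisfies $\langle e,u\rangle\ge1-o_P(1)$. Thus $\|u-e\|=o_P(1)$, uniformly over such $u$.

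As $u\to e$, the bounded forms $T_u$ converge to $T_e$ on the dense set of functions used in the proof of Lemma 2.3. They therefore converge uniformly on the unit ball of $\mathbb H$, which is relatively compact in $C^3(\Theta)$. Consequently both $Z_1$ and $Z_\infty$ equal
$$\sqrt{2\lambda}+z+T_eW_n+o_P(1).$$
By Lyapunov's theorem, $T_eW_n$ converges in law to $\mathcal N(0,1)$. For $j\in\{1,\infty\}$ we obtain
$$\mathrm{pen}_n(1)-\Lambda_j=-\sqrt{2\lambda}\,\{z+T_eW_n+o_P(1)\}.$$
Apply the lower bound of Proposition 2.7 with $J=0$ and its upper bound with $J=1$. Since $\log\lambda=o(\sqrt\lambda)$, the result follows. ∎

*Proof of Proposition 3.3.* Suppose that the power is eventually at least $2\epsilon>0$. Put $n_i=i!$ and $\mathcal F_i=\sigma(y_1,\dots,y_{n_i})$. Under $\mathbb Q_i$, let the first $n_{i-1}$ observations follow $f_0$ and the next $n_i-n_{i-1}$ follow $f_{t_{n_i}}$. Since $n_{i-1}t_{n_i}^2\to0$, this law is within $o(1)$ of the alternative in total variation.

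Let $L_i$ be the density of $\mathbb Q_i$ with respect to the null. The cubic bound on $\log(1+s)$ gives $\log L_i\le(\beta\|g\|^2+o_P(1))\log i$ under $\mathbb Q_i$. Hence $B_i=A_{n_i}\cap\{L_i\le i\}$ has $\mathbb Q_i(B_i)\ge\epsilon$ for large $i$.

Put $q_i=\mathbb Q_i(B_i\mid\mathcal F_{i-1})$. Then $\mathbb E_0q_i\ge\epsilon$ for large $i$, and $\mathbb P_0(B_i\mid\mathcal F_{i-1})\ge q_i/i$. The variables $(\log m)^{-1}\sum_{i\le m}q_i/i$ are bounded and their means do not tend to zero. So $\sum q_i/i=\infty$ with positive probability. On that event, Lévy's conditional Borel–Cantelli lemma shows that infinitely many $B_i$ occur, a contradiction. ∎

## E Proof of Theorem 3.4

Here $\theta=(\mu,v)$, $D=3k-1$, $\lambda=\log\log n$ and $\delta=\sqrt{\lambda/n}$. Put
$$r=(\log n)^3/\sqrt n,\qquad J=\lceil(\log n)^3\rceil,\qquad \Theta_L=\{|\mu|\le L,\ 1/L\le v\le L\}.$$
The density of $G_0$ is continuous, positive and bounded, and $G_0(\Theta_L^c)\le CL^{-c}$. Write $F_P$ for the distribution function of $f_P$, and $p_m(P)=\prod_{i\le m}f_P(y_i)$. Let $P_{t}=(1-t)P_0+t\delta_{\theta^*}$. Fix a large constant $A$, and call a set *negligible* if its prior probability is $O(n^{-D/2}(\log n)^{-A})$.

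### E.1 Two inverse bounds

Distinct normal densities are linearly independent over the polynomials, as one sees by ordering their tails. In particular $\bar g\ne0$, and $P'\mapsto F_{P'}$ is bi-Lipschitz in the parameters of $P'\in\mathfrak M_k$ near $P_0$. Let $d(P')$ be the distance between these parameters and those of $P_0$, up to relabelling and truncated at one. Then
$$\|F_{P'}-F_{P_0}\|_\infty\ge c\,d(P'),\qquad P'\in\mathfrak M_k.\tag{16}$$
Indeed, suppose that the left side tends to zero. Along a subsequence, the components with nonvanishing weight are tight and converge to normal laws or point masses. Linear independence then forces $d(P')\to0$, and the local bound applies.

Call a tuple $(w_l,\theta_l)_{l\le K}$, with $K\in\{k,k+1\}$, *$L$-regular* if $1/L\le w_l\le1$, $\theta_l\in\Theta_L$, and the atoms are at least $1/L$ apart.

**Claim.** *Let $L$ be large and $s\ge1/n$. If two $L$-regular tuples give functions $\sum w_lf_{\theta_l}$ within $s$ in $L^1$, then they are within $(L\log n)^Cs$ of each other after relabelling.*

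We use the algebraic argument of Belkin and Sinha (2015). The moments of $\sum w_lf_{\theta_l}$ are polynomials in the tuple. Consider tuples with positive weights and distinct atoms. By linear independence, the full sequence of moments separates them up to relabelling, and its differential is injective. By Hilbert's basis theorem, a fixed finite number of moments has both properties.

By compactness, the ratio of the distance between these moments to the distance between tuples has a positive infimum over $L$-regular pairs. This infimum is a semialgebraic function of $L$, hence at least $L^{-C}$ for large $L$. Truncating at $|y|=L\log n$ bounds the difference of the moments by $(L\log n)^Cs$. This proves the claim.

### E.2 Localisation

Let $\mathcal F$ be the event that $M\le C_0\log n$, and that the first $J$ sticks leave mass at most $1/n$ and have their atoms in $\Theta_{n^{C_0}}$. The mass left is $e^{-G/M}$ with $G\sim\Gamma(J,1)$. So $\mathcal F^c$ is negligible for $C_0$ large.

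Let $d_H$ be the Hellinger distance. The entropy of $\{f_P:P\in\mathcal F\}$ at scale $r/10$ is $O(J\log n)=o(nr^2)$. Two Hellinger balls at distance of order $r$ can be tested against each other with errors at most $e^{-cnr^2}$ (Ghosal and van der Vaart, 2017, Appendix D). Combining such tests gives an event $E_n'\in\sigma(y_1,\dots,y_n)$ with two properties:

- its probability is at least $1-e^{-cnr^2}$ under $f_0$ and under $f_{t_n}$;
- its probability is at most $e^{-cnr^2}$ under $f_P$, for $P\in\mathcal F\setminus\mathcal B$, where $\mathcal B=\{P\in\mathcal F:d_H(f_P,f_0)\le r\}$.

Let $E_n$ be the part of $E_n'$ on which the empirical distribution function is uniformly within $C_2\delta$ of $F_{P_0}$. For $C_2$ large, $E_n$ holds eventually almost surely under $f_0$, by the Chung–Smirnov law. It holds with probability tending to one under $f_{t_n}$.

### E.3 Structure of $\mathcal B$

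We show that, outside a negligible set, every $P\in\mathcal B$ can be written
$$P=(1-u)P'+uQ,\qquad P'\in\mathfrak M_k,\qquad u+d(P')\le r':=(\log n)^{C}/\sqrt n,\tag{17}$$
where $C\ge3$ depends on $A$.

*Step 1: a regular $k$-tuple.* Consider the atoms among the first $J$ whose weight is at least $J^{-2}$. They carry mass $1-o(1)$. Each satisfies $w\int_If_\theta\le\int_If_0+2r$ for all Borel sets $I$. The choices $I=[\mu-\sqrt v,\mu+\sqrt v]$ and $I=\{|y|>\log n\}$ give $v\ge cJ^{-4}$ and $|\mu|+\sqrt v\le C\log n$.

Put $L_0=J^5$. Two such atoms within $1/L_0$ of each other have densities within $o(1)$ in $L^1$. By (16), $f_0$ is at positive distance from the mixtures with fewer than $k$ components. A maximal $1/L_0$-separated family of these atoms therefore has at least $k$ members. So $P=\sum_{l\le k}w_l\delta_{\theta_l}+uQ$ for an $L_0$-regular tuple.

Apply (8) to such tuples. For fixed $(u,Q)$, the Claim bounds the inner integrals over $\{\|f_P-f_0\|_1\le2r\}$, with the factor $M^{k-1}$, by $(\log n)^{C_3}n^{-D/2}$. The constant $C_3$ does not depend on $A$. We may thus discard any set of $(u,Q)$ whose probability under $\mathrm{Beta}(M,1)\otimes DP(M,G_0)$ is at most $(\log n)^{-A-C_3}$, uniformly in $M\le C_0\log n$.

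*Step 2: $u$ is polynomially small.* Write $Q=V\delta_\vartheta+(1-V)Q'$ for the first stick of $Q$. Let $L_1$ be a large power of $\log n$. By Step 1 we may assume that $V\ge1/L_1$. We may also assume that the first $J$ sticks of $Q$ leave mass at most $1/n$ and have their atoms in $\Theta_{L_1}$.

Suppose that $\vartheta$ is within $1/L_1$ of some $\theta_l$. Adding its weight to $w_l$ gives an $L_0$-regular tuple whose mixture is within $2r+CL_0/L_1$ of $f_0-u(1-V)f_{Q'}$. By the Claim, $\vartheta$ then lies in one of $k$ balls of radius $(L_0\log n)^C/L_1$, determined by $(u,V,Q')$. For $L_1$ large enough, this case can be discarded too.

If now $u\ge n^{-\epsilon}$, adjoining $(uV,\vartheta)$ gives an $n^{2\epsilon}$-regular tuple of length $k+1$. By (8) and the Claim, the $P\in\mathcal B$ containing such a tuple have probability at most $n^{C\epsilon}r^{D+3}$. This is negligible for small $\epsilon$. Hence we may assume $u<n^{-\epsilon}$. Let $P'$ be the normalised $k$-tuple. By (16), $d(P')\le C(r+u)$.

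*Step 3: $u$ is nearly of order $n^{-1/2}$.* Choose a monic polynomial $p$ whose integral against each $f_{\theta_l^0}$ and each $\nabla f_{\theta_l^0}$ vanishes. Its degree $m$ is at least one, and $\int pf_{P'}=O(d(P')^2)$. Let $Y$ be the integral of $p$ against the mixture formed by the first $J$ sticks of $Q$. Integrating $p(y)\mathbf 1\{|y|\le L_1\log n\}$ against $f_P-f_0$ gives
$$u|Y|\le C(L_1\log n)^mr+C(r+u)^2 .$$

As a function of the mean coordinate of $\vartheta$, $Y$ is a polynomial of degree $m$ with leading coefficient $V$. Given all other variables, that coordinate has a density bounded by $CL_1$. So $|Y|\le1/L_2$ has probability at most $CL_1(L_1/L_2)^{1/m}$. We discard this event by taking for $L_2$ a larger power of $\log n$. Since $L_2u\to0$, the last display yields (17).

Let $\mathcal B'$ be the set of $P\in\mathcal B$ satisfying (17). On this set $P'$ is formed from the $k$ heaviest atoms. By (8), the prior law of $(M,u,Q,P')$ on $\mathcal B'$ is bounded by
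$$C\,\pi(dM)\,M^ku^{M-1}du\ DP(M,G_0)(dQ)\ \Pi_k(dP').\tag{18}$$

### E.4 Upper bound on $m_{DP}$

Take the Gamma prior, and define
$$\omega(u,Q)=\int\min\{uf_Q,\ (uf_Q)^2/f_0\}.$$
For $s,s'>0$, $(\sqrt{s+s'}-\sqrt s)^2$ is within constant factors of $\min(s',s'^2/s)$, and this minimum lies between $s'-s$ and $s'$. On $\{|y|\le\log n\}$ we have $f_{P'}\asymp f_0$. Outside that set, both densities have mass $O(n^{-2})$. Hence $d_H^2(f_P,(1-u)f_{P'})$ and $\omega$ are within constant factors, up to an additive $O(n^{-2})$.

By the reverse triangle inequality, $d_H(f_{P'},(1-u)f_{P'})\le d_H(f_P,(1-u)f_{P'})$. We conclude that on $\mathcal B'$
$$d_H^2(f_P,f_{P'})\le C(\omega+n^{-2}),\qquad \omega\le Cr'^2 .$$
Let $L_3$ be a large power of $\log n$. Split $\mathcal B'$ into $\mathcal B_0$, where $\omega\le1/(nL_3)$, and the remainder $\mathcal B_1$. For $n\le m\le2n$, (18) gives
$$m_{DP}(y_{1:m})\le C\psi_0(r')\,m_k(y_{1:m})+U_m,\qquad U_m=\int_{\mathcal B_0}|p_m(P)-p_m(P')|\,d\Pi+\int_{\mathcal B_0^c}p_m(P)\,d\Pi .\tag{19}$$
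We claim that
$$\int_{E_n}U_m\,dy_{1:m}\le n^{-D/2}(\log n)^{-(a+k)+o(1)}.\tag{20}$$

The first term of $U_m$ contributes at most $Cr'^DL_3^{-1/2}$, which is small enough for $L_3$ large. The complement of $\mathcal B'$ contributes $O(n^{-D/2}(\log n)^{-A})$, by Sections E.2 and E.3.

Consider $\mathcal B_1$, and fix $(u,Q)$. The $P'$ near $P_0$ with $\|F_P-F_{P_0}\|_\infty\le s$ have $\Pi_k$-probability at most $Cs^D$, by the bi-Lipschitz property. The Dvoretzky–Kiefer–Wolfowitz inequality then gives
$$\int_{d(P')\le r'}\mathbb P_{f_P}(E_n)\,\Pi_k(dP')\le C\delta^D .$$
Now fix $Q$. The function $\omega(u,Q)/u$ is nondecreasing in $u$. So the condition $1/(nL_3)<\omega\le Cr'^2$ confines $\log u$ to an interval of length $O(\lambda)$. By (18), $\mathcal B_1$ contributes at most $C\delta^D\lambda\,\psi_1(r')$. This proves (20).

### E.5 Conclusion of the proof

Restrict $\theta$ to small balls around the $\theta_l^0$ and $\theta^*$. There $H(y)\le Ce^{\epsilon y^2}$, with $\epsilon$ as small as we wish, so A2 holds. Parts (a) and (b) of Lemma 2.6 use only A2, and apply to measures carried by these balls.

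Under $f_0$, integrating (4) over $\{d(P')\le n^{-1/2}\}$ gives, almost surely for large $n$,
$$m_k/p_n(P_0)\ge n^{-D/2}e^{-C\sqrt\lambda}.\tag{21}$$
Under $f_{t_n}$, (4) becomes $\ell_n(P)=nt_n\langle g,h_P\rangle-\frac n2\|h_P\|^2+o_P(\lambda)$. Therefore
$$\ell_n(P_{t_n})=\beta\|g\|^2\lambda+o_P(\lambda),\qquad m_k/p_n(P_0)=n^{-D/2}\exp\{\beta\|g-\bar g\|^2\lambda+o_P(\lambda)\}.\tag{22}$$
For the second equality, note that $h_{P'}$ is within $O(\delta^2)$ of $\mathcal S$ on $\{d(P')\le R\delta\}$. Maximising the quadratic gives the upper bound on this set. A ball of radius $n^{-1/2}$ around the maximiser gives the lower bound. By (16) and the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\int_{d(P')>R\delta}\mathbb P_{f_{P'}}(E_n)\,d\Pi_k\le Cn^{-D/2}e^{-cR^2\lambda}.$$
Markov's inequality under $f_{t_n}$ shows that this part of $m_k$ can be ignored for $R$ large.

*Lower bounds on $BF_n$.* Under $f_0$, the sequence $\mathbf 1_{E_n}U_m/p_m(P_0)$, $n\le m\le2n$, is a submartingale. Apply Doob's inequality and (20) with $n=2^i$, and then the Borel–Cantelli lemma. For every $\epsilon>0$, almost surely for large $m$,
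$$U_m/p_m(P_0)\le m^{-D/2}(\log m)^{-(a+k-1)+\epsilon}.$$
With (19) and (21), this is the lower bound in (a). Under $f_{t_n}$, apply Markov's inequality to $\mathbf 1_{E_n}U_n/p_n(P_{t_n})$. With (19), (20) and (22), this gives the lower bound in (b).

If $M$ is fixed, (18) gives $\Pi(\mathcal B')\le Cr'^{D+M}$, which is negligible. So $\int_{E_n}m_{DP}\,dy_{1:m}=O(n^{-D/2}(\log n)^{-A})$ for every $A$. The same two arguments show that both limits are infinite.

*Upper bounds on $BF_n$.* Return to the Gamma prior. Consider a partition of the sample with at most $k$ blocks, of sizes $n_l$. Its prior probability under $\Pi_k$ is at most $C\prod\Gamma(n_l)/\Gamma(n)$. Under $\Pi$ it is at least
$$c\,\frac{\prod\Gamma(n_l)}{\Gamma(n)}\int_0^1M^{k-1}n^{-M}\pi(dM).$$
The likelihood of a partition is the same in both models. Hence $BF_n\le C(\log n)^{a+k-1}$ for all data, which completes (a).

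For (b), consider the measures $P=(1-u)P''+uQ$ with $u\le1/n$ and $P''\in\mathfrak M_{k+1}$. Require the weights and the first $k$ atoms of $P''$ to be within $n^{-1/2}$ of those of $P_{t_n}$, and its last atom to be within $1/\lambda$ of $\theta^*$. By (8) with $K=k+1$, this set has prior probability at least $c\,n^{-D/2}\lambda^{-3}\psi_1(1/n)$. On it,
$$\ell_n(P)\ge\ell_n(P'')-2=\beta\|g\|^2\lambda+o_P(\lambda).$$
Together with (22), this gives $\log BF_n\le\{a+k-\beta\|\bar g\|^2+o_P(1)\}\lambda$, and (b) follows. ∎
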